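# The Limits of Decidable Verification for Uninterpreted Traversal Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification is decidable for $k$-coherent uninterpreted programs and undecidable for unrestricted ones. We locate the boundary for *traversal programs*: iterative uninterpreted programs whose functions are unary and are never applied to a term that occurs in an equality assumption. Fix such a program and consider its *refinements*, which add finite control, registers and guards, but no function applications or equality assumptions. We prove that verifying the refinements is PSPACE-complete if the graphs recording when each term is held have bounded path-width, and undecidable in every other case. It follows that the traversal programs whose feasible executions are $k$-coherent for some $k$ form the largest class of traversal programs that is closed under refinement and interleaving and has decidable verification. One algorithm handles all the decidable cases, although it is undecidable whether a program is $k$-coherent for some $k$. The proof rests on a structure theorem: behaviours of a fixed number of queues either have bounded path-width or contain arbitrarily large order-preserving grids.

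## 1 Introduction

An uninterpreted program is correct if it meets its specification under every interpretation of its function and relation symbols. Correctness is undecidable, even with unary functions and no equality [13]. Mathur, Madhusudan and Viswanathan [15] found a decidable class, the *coherent* programs. Their executions are *memoizing*: a term is recomputed only while some variable still holds it. They also have *early assumes*: an equality is assumed only while all terms computed from its two sides are still held. Decidability extends to *$k$-coherent* programs, which become coherent when given $k$ additional write-only variables.

That paper shows that neither condition can be dropped, and it relates coherence informally to path-width. It leaves open how far the conditions can be weakened. Does coherence mark a real boundary, or only the reach of one algorithm?

We answer this question for *traversal programs*, in which functions are unary and terms assumed equal to something are never dereferenced. They model read-only traversals of lists and trees with any number of cursors and passes, nil tests, key comparisons and arbitrary relations. They include the classical flowchart schemas with unary functions and the three running examples of [15]. Their assumes are always early, so the question is what should replace memoizing.

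Decidability concerns families of programs. We fix what a program computes and vary what is tested. A *refinement* runs the program beside a finite-state monitor that may copy values into registers and add guards. The monitor cannot compute or equate terms. Our main result is that, for every traversal program, verifying its refinements is either PSPACE-complete or undecidable, and path-width determines which.

The decidable half follows a familiar method [14]. The work lies in the converse, which must extract a simulation of Turing machines from *any* traversal program of unbounded path-width. Seese's theorem [18] does not give this. It needs unbounded tree-width, and it uses monadic second-order logic (MSO) to recognize a grid. Guards are much weaker. They demand consistency when a term is recomputed, but they cannot directly demand that a recomputation take place. For finite-state devices, unbounded tree-width need not imply undecidability at all, as data automata show [4].

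We overcome this in two steps. First, either the program retraces long paths many times, which yields a counter machine, or its recomputations can be arranged into boundedly many queues, which guards can certify. Second, queue behaviours of unbounded path-width always contain large grids whose rows are transported in order. A finite automaton can check a computation on such a grid.

Our contributions are as follows.

- For each traversal program, verification of its refinements is PSPACE-complete if its traces have bounded path-width, and undecidable otherwise.
- Among traversal programs, $k$-coherence of the feasible executions, for some $k$, defines the largest decidable class closed under refinement and interleaving.
- A single algorithm verifies all traversal programs of bounded path-width without being given a bound. Boundedness is undecidable, and so is $k$-coherence for unspecified $k$.
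- We prove a grid theorem for graphs consisting of a path and a fixed number of increasing partial maps on it.

Section 2 defines the problem and summarizes the results. Section 3 gives the algorithms, Section 4 the grid theorem, and Section 5 the undecidability proof. Section 6 treats $k$-coherence. Sections 7 and 8 discuss related work and open cases.

## 2 The Verification Problem and Summary of Results

### 2.1 Programs and Executions

A *program* has a finite set $V$ of variables, a finite set $F$ of unary function symbols, and relation symbols of any arity. It is a nondeterministic finite automaton with an initial state and a set of error states. Its transitions are labelled by statements $x:=y$, $x:=f(y)$ and $\mathbf{assume}(c)$, where the *guard* $c$ is $x=y$, $x\neq y$, $R(\vec z)$ or $\neg R(\vec z)$. While-programs with postconditions translate directly into this form [15].

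An *execution* is a finite path from the initial state. An execution with $n$ steps has *positions* $0,\dots,n$. At each position every variable *holds* a term, and $x$ holds a constant $\hat x$ at position $0$. Steps $x:=f(y)$ are *applications*.

An execution is *feasible* if some interpretation satisfies all its guards. In that case so does its *initial model*, which consists of terms modulo the assumed equalities, with relations true only where assumed [15]. To *verify* a program is to decide whether no feasible execution ends in an error state.

**Definition 1.** A term is *inner* in an execution if it is the argument of one of its applications. A *traversal program* is a program in whose feasible executions no inner term occurs in an equality assumption.

In these executions, congruence on the computed terms is just the equivalence generated by the assumed equalities. In particular, an inner term is congruent to no other computed term.

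We use the definition of coherence from [15], ignoring relational guards. It has two conditions.

- *Memoizing:* if the result of an application is congruent to a previously computed term, some variable must hold a term congruent to it.
- *Early assumes:* at $\mathbf{assume}(x=y)$, every computed superterm of $x$ or $y$ must be held, all modulo the current congruence.

The second condition is automatic in feasible executions of traversal programs, since no function is applied to the classes being equated. An execution is *$k$-coherent* if inserting assignments $g:=x$ to $k$ new *ghost variables* can make it coherent. As in [8], we impose coherence only on feasible executions.

### 2.2 Refinements

**Definition 2.** A *monitor* for $P$ is a nondeterministic finite automaton with its own error states and its own variables, called *registers*. Each of its transitions either synchronizes with a transition of $P$ or performs one of
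$$u:=x,\qquad \mathbf{assume}(x\ne y),\qquad \mathbf{assume}(R(x)),\qquad \mathbf{assume}(\neg R(x)).$$
Here $u$ is a register, $x$ and $y$ are variables or registers, and $R$ is a unary relation not occurring in $P$. The product of $P$ with a monitor, with the monitor's error states, is a *refinement* of $P$. The problem $\mathrm{Ver}(P)$ is to verify the refinement determined by a given monitor.

By testing several relations, a monitor can *read a label* of a held term, from any finite alphabet.

**Lemma 1.** *Let $\rho'$ be an execution of a refinement of a traversal program, and let $\rho$ be its projection to that program. If $\rho'$ is feasible, then $\rho$ is feasible, the labels read depend only on the terms, and the monitor's disequalities compare different terms. The converse holds if the monitor's guards involve only inner terms of $\rho$.*

*Proof.* The first part is immediate. For the converse, take the initial model of $\rho$. Inner terms have distinct values there, so the new relations can be interpreted according to the labels. ∎

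The *interleaving* $P\parallel Q$ runs $P$ and $Q$ in any order of steps, after renaming their variables and symbols apart. It is in an error state if either component is. An execution is feasible exactly when both projections are. Traversal programs are closed under refinement and interleaving.

### 2.3 Width and Load

**Definition 3.** The *trace* $G(\rho)$ of an execution is the graph whose vertices are its positions and the terms it holds. Each position is adjacent to the next position and to the terms held at it.

A term *spans* position $u$ if it is held at some position $\le u$ and at some position $\ge u$. The *load* of $\rho$ is the largest number of terms spanning one position.

A program has *bounded width* if the traces of its feasible executions have bounded path-width. It has *bounded load* if these executions have bounded load.

Recall that a path decomposition is a sequence of vertex sets, or *bags*, in which each vertex occupies a nonempty interval and each edge lies in a bag. The path-width $\mathrm{pw}$ is the least possible size of the largest bag, minus one. *Stretching* a graph, by subdividing edges and attaching pendant paths, raises its path-width by at most 2.

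**Lemma 2.** *Let $(X_u)$ be a family of nonempty connected vertex sets of a graph $H$, with every vertex in at most $c$ of them. There is a sequence of bags of size at most $c(\mathrm{pw}(H)+1)$ in which each index $u$ occupies an interval, and indices whose sets share a vertex share a bag.*

*Proof.* In a path decomposition of $H$, replace each bag $B$ by $\{u: X_u\cap B\ne\emptyset\}$. ∎

Bounded load implies bounded width. To see this, let $H$ be the path of positions, assign $\{i-1,i\}$ to position $i$, and assign to each term the positions it spans. Here and below, $-1$ is omitted.

**Example.** Consider the following traversal programs.

```
P1:  x := h;  while ¬nil(x) { x := n(x) };
     x := h;  while ¬nil(x) { x := n(x) }

P2:  x := h;  y := h;
     while ¬nil(y) { x := n(x);  y := n(y);  y := n(y) }
```

$P_1$ has unbounded load. Its width is bounded, since a decomposition can advance through both loops together. In $P_2$, the terms that $y$ computes in iteration $i$ are computed by $x$ in iterations $2i-1$ and $2i$. Its traces therefore have arbitrarily large complete binary trees as minors, and its width is unbounded.

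### 2.4 Main Results

Our main result is a dichotomy (Theorems 3 and 10).

**Result #1.** *For every traversal program $P$, the problem $\mathrm{Ver}(P)$ is PSPACE-complete if $P$ has bounded width, and undecidable otherwise.*

The bound need not be supplied (Theorem 4).

**Result #2.** *There is an algorithm that, given a traversal program, halts exactly when the program has bounded width. It then computes a bound and verifies any given refinement.*

The program $P_1$ shows that decidability reaches beyond $k$-coherence. This gain does not survive composition (Theorem 15 and Corollary 16).

**Result #3.** *The traversal programs whose feasible executions are $k$-coherent for some $k$ form the largest class of traversal programs that is closed under refinement and interleaving and has decidable verification.*

Neither boundary can be recognized by an algorithm (Theorem 17).

**Result #4.** *Even for programs without guards, it is undecidable whether the width is bounded, and whether the executions are $k$-coherent for some $k$.*

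Besides the theorems of Ramsey, Dilworth and Erdős–Szekeres, we use two published results.

- **(A)** If $B$ is a forest with $b$ vertices, every graph of path-width at least $b-1$ has $B$ as a minor [3]. Hence graphs of unbounded path-width contain subdivisions of all complete binary trees.
- **(B)** Given an MSO sentence and a number $w$, it is decidable whether the sentence holds in some finite labelled graph of tree-width at most $w$ [7].

## 3 Verification of Programs of Bounded Width

**Theorem 3.** *If a traversal program $P$ has bounded width, then $\mathrm{Ver}(P)$ is PSPACE-complete.*

*Proof.* A *certificate* for a refinement is a finite set of records over abstract positions and values. A step record $(\delta,p,a,p',a')$ consists of a transition, two positions, and two valuations of the variables and registers. It *leaves* $p$ and *enters* $p'$. There is also one start record, which enters a position in the initial state, and one stop record, which leaves a position in an error state. Each of these has a valuation. We require the following.

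1. Each step record obeys its statement as regards copying, unchanged variables, equalities and disequalities.
2. Each position is entered by exactly one record and left by exactly one, and the two agree on its state and valuation.
3. No two records give different results for the same function or relation on the same arguments.

Following a certificate from its start record leads to its stop record and gives a feasible error execution. Conversely, a feasible error execution $\rho'$ gives a certificate, with values from its initial model.

This certificate has a narrow decomposition. Stretch the trace of the projection of $\rho'$ to $P$ so that it has all the positions of $\rho'$. Assign $\{i-1,i\}$ to position $i$. Assign to a value the term vertices denoting it, together with $i-1$ and $i$ for each position $i$ where it is held. These sets are connected, because terms with the same value are joined through the positions of equality assumptions. By Lemma 2, there is a sequence of bags, of size linear in the monitor, such that each record lies in a bag.

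The algorithm guesses the bags one at a time, with their records, and checks condition 1. It stores what has been recorded about each position in the bag and about each symbol applied to values in the bag. If a stored result leaves the bag, it is replaced by a mark that conflicts with any later record about the same item. When a position leaves, the algorithm checks that it was both entered and left. This enforces conditions 2 and 3. The space used is polynomial, since $P$ fixes the largest arity, and Savitch's theorem gives the upper bound.

For hardness, a monitor can simulate a Boolean program before $P$ moves. It assumes $R(t)$ and $\neg R(f)$ for two registers, copies them into other registers, and tests these with $R$. ∎

**Theorem 4.** *There is an algorithm that, given a traversal program, halts exactly when the program has bounded width, and then outputs a bound.*

*Proof.* Label the positions of a trace by transitions, direct the edges between them, and label the other edges by variables. The traces of feasible executions are then defined by an MSO sentence that says the following.

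- The positions spell an execution. Each variable has one term vertex at each position, and copying and unchanged variables are respected. Every term vertex is held somewhere.
- The initial vertices are distinct and are not results of applications. Two applications have the same result exactly when they have the same symbol and argument.
- No inner vertex occurs in an equality assumption, and the other guards are consistent with the equivalence generated by these assumptions.

By induction on terms, the first two conditions force the term vertices to correspond bijectively to the terms held.

Let $B_h$ be the complete binary tree of height $h$, with $b_h$ vertices. For $h=1,2,\dots$, use (B) to test whether some such trace has tree-width at most $b_h$ and a $B_h$ minor. At the first negative answer, output $b_h$.

A step adds at most two vertices to a trace. So if some feasible execution has path-width at least $b_h-1$, its shortest such prefix has path-width at most $b_h$, and by (A) the test is positive. The output is therefore a valid bound. If the width is bounded, some test is negative, because $\mathrm{pw}(B_h)$ tends to infinity. ∎

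With this bound, the procedure of Theorem 3 verifies any refinement, and in particular the program itself.

## 4 Path-Width of Queue Patterns

A *$q$-pattern* is a finite interval of integers, called *points*, together with $q$ strictly increasing partial maps on it. One can think of the points as time and of each map as matching the insertions and removals of a queue. Let $\Sigma$ consist of $2q$ names for these maps and their inverses. The *graph* of the pattern has the edges $\{x,x+1\}$ and the *links* $\{x,\sigma(x)\}$.

**Definition 4.** Take pairwise disjoint intervals, called *rows*, each divided from left to right into the same number $L\ge2$ of nonempty intervals, called *cells*. The $j$-th cells form *column* $j$. There is an *arrow* $r\xrightarrow{\sigma}r'$ if, for every $j$, some point of the $j$-th cell of $r$ is mapped by $\sigma$ into the $j$-th cell of $r'$. The rows form a *strip* if the arrows connect them.

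A *tableau of size $n$* is a strip with $n$ columns and $n$ rows $r_1,\dots,r_n$ that has an arrow from each $r_i$ to $r_{i+1}$. The rows may lie in any order on the line.

**Theorem 5.** *Fix $q$. If the graphs of a family of $q$-patterns have unbounded path-width, then the family contains tableaux of every size.*

The cells of a tableau form a grid minor. So for these families, bounded tree-width and bounded path-width coincide.

### 4.1 Closed Strips

A strip is *closed* if, for each row $r$ and each $\sigma\in\Sigma$, either $r$ misses the domain of $\sigma$ or a $\sigma$-arrow leaves $r$. We *reduce* a strip by keeping a range of columns and merging consecutive columns. This preserves arrows and closedness.

An edge is *regular* if it joins consecutive points of a row, or is a link $\{x,\sigma(x)\}$ with $x\in r$, $\sigma(x)\in r'$ and $r\xrightarrow{\sigma}r'$. A *crossing* is a path of regular edges from the first column to the last. Monotonicity gives three facts.

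- **(S1)** Arrows come in inverse pairs, and at most one $\sigma$-arrow leaves a row. Two such arrows would give two $\sigma$-links, in columns 1 and 2, that reverse order.
- **(S2)** Regular edges join equal or adjacent columns. In a closed strip, every edge at a point outside the first and last columns is regular. For both claims, compare a link in column $j$ with the links witnessing the arrow in columns $j-1$ and $j+1$.
- **(S3)** Let $j_1<j<j_2$ be columns of a closed strip. A path that starts in column $j$, and does not stay in the columns strictly between $j_1$ and $j_2$, reaches one of these two columns by regular edges. This follows from (S2).

For the rest of the section, suppose that the family has no tableau of size $n$, for some $n\ge2$. By (S1), a strip with more than $m=(2q)^n$ rows has a simple path of arrows through $n$ rows. Hence every strip with at least $n$ columns has at most $m$ rows.

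Put $a=m+n$ and $\ell=2a+1$. A *tube* is a closed strip with $\ell$ columns. Its *flow* is the largest number of vertex-disjoint crossings. A strip is *nested* in a tube $T$ if each of its rows lies in a row of $T$ and misses the first and last columns of $T$. Nesting is transitive.

**Lemma 6.** *For every $L\ge n$ there is an $N$ such that, for every set $X$ of $N$ points, some closed strip with $L$ columns has a point of $X$ in each column. If $X$ lies in the middle column of a tube $T$, the strip can be chosen nested in $T$.*

*Proof.* If $T$ is given, first keep $N/m$ points of $X$ that lie in one cell. Start with a single row, the smallest interval containing $X$, with one point of $X$ per cell.

Call a pair $(r,\sigma)$ *settled* if it satisfies the condition for closedness. Settled pairs remain settled under reduction. We show that, for any $K\ge n$, a strip with sufficiently many columns can be reduced to $K$ columns, and possibly extended by one row, so that a chosen pair becomes settled. There are never more than $m$ rows, so at most $2qm$ such rounds are needed.

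If $K$ consecutive cells of $r$ miss the domain of $\sigma$, keep those columns. Otherwise merge columns $K$ at a time, so that the $j$-th cell of $r$ contains a point $x_j$ of the domain. The points $y_j=\sigma(x_j)$ increase. The rows and the gaps around them divide the line into at most $2m+1$ intervals. So there is a long range $J$ of columns whose points $y_j$ lie in one of these intervals.

If that interval is a gap, keep $K$ consecutive columns of $J$. Add as a new row the smallest interval containing their points $y_j$, with one in each cell.

Otherwise the interval is a row $r'$. Let $h(j)$ be the column of $y_j$, which is nondecreasing in $j$. Consider the indices $j$ at distance at least $K$ from both ends of $J$.

- If some such $j$ has $h(j)\ge j+K$, keep columns $j,\dots,j+K-1$. Their points $y$ lie in the discarded right part of $r'$, and they give a new row as before.
- If some such $j$ has $h(j)\le j-K$, do the same with columns $j-K+1,\dots,j$.
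- Otherwise form $K$ consecutive groups of $2K+1$ of these columns, and merge each group. The middle link of each group stays in the group, so $r\xrightarrow{\sigma}r'$.

Finally, by (S2), each new row lies in one row of $T$, and it reaches at most one column further from the middle of $T$ than the row it came from. Fewer than $m$ rows are added, so the result is nested in $T$. ∎

### 4.2 Nested Tubes

**Lemma 7.** *For every $k$ there is a $K$ with the following property. Among any tubes $T_1,\dots,T_K$, each nested in the preceding one, there are $k$ such that every crossing of one of them contains a crossing of each later one.*

*Proof.* Number the rows of each tube. For $i<j$, let $\varphi_{ij}$ send each row of $T_j$ to the row of $T_i$ that contains it. By (S2), this map preserves labelled arrows. Colour the pair $(i,j)$ by $\varphi_{ij}$ and the arrow graphs of both tubes. The number of colours is bounded.

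Ramsey's theorem gives $\max(k,3)$ tubes with the same arrow graph and the same map $\varphi$ between any two. Then $\varphi\circ\varphi=\varphi$, so $\varphi$ fixes a row. By (S1) and connectedness, $\varphi$ is the identity.

Let $T'$ be nested in $T$, both among these tubes. Give a point in row $r$ of $T$ *height* $0$ if it is left of row $r$ of $T'$, height $j$ if it is in column $j$ of $T'$, and height $\ell+1$ if it is to the right. Every arrow of $T$ is witnessed in every column of $T'$. By monotonicity, a regular edge of $T$ therefore changes height by at most one. A crossing of $T$ leads from height $0$ to height $\ell+1$, so it contains a crossing of $T'$. ∎

**Lemma 8.** *Let $S$ be a closed strip with $2\ell+2w$ columns. Take $2w$ disjoint connected subgraphs, each meeting one of the $2w$ central columns. Then one of the subgraphs lies within $S$, or the first or last $\ell$ columns form a tube of flow at least $w$.*

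*Proof.* By (S3), a subgraph that leaves $S$ contains a crossing of the first or the last $\ell$ columns. ∎

**Lemma 9.** *The flows of the tubes in the family are bounded.*

*Proof.* We first show that for every $w$ there is a $w'$ such that every tube $T$ of flow at least $w'$ has a nested tube of flow at least $w$. Let $X$ consist of one point in the middle column from each of $w'$ disjoint crossings. For large $w'$, Lemma 6 gives a nested closed strip with $2\ell+2w$ columns, each containing a point of $X$. No crossing of $T$ lies within this strip, so Lemma 8 gives the required tube.

Suppose flows are unbounded. Take $K$ from Lemma 7 with $k=2$. Put $w_K=1$ and $w_i=w_{i+1}'$. Let $T_1$ be a tube with the fewest points among those of flow at least $w_1$. Let $T_{i+1}$ have the fewest points among the tubes nested in $T_i$ of flow at least $w_{i+1}$.

Lemma 7 gives $i<j$ such that $T_j$ has flow at least $w_i$. But $T_j$ has fewer points than $T_i$, and it is nested in $T_{i-1}$ if $i>1$. This contradicts the choice of $T_i$. ∎

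*Proof of Theorem 5.* By Lemma 9, choose $w$ greater than every flow. In this proof a *tree* is a subgraph that is a subdivided complete binary tree.

We claim that for every $h$, every sufficiently high tree $B$ has a subtree $B'$ of height $h$ with the following property. There is a tube whose middle column contains $B'$ and which has a crossing in $B\setminus B'$. Moreover, if $B$ lies in the middle column of another tube, the new tube can be chosen nested in that one.

Apply Lemma 6 to the roots of the many disjoint subtrees of height $h$ at the bottom of $B$. Choose the number of columns so that the closed strip consists of one column, a block, one more column, and a second block. Each block consists of $a$ columns, a *window* of $2\ell+2w$ columns, and $a$ further columns.

By Lemma 8, each window contains one of the subtrees entirely. Merging each window into one column turns the blocks into tubes. Take the path in $B$ from a root in the column between the blocks to a root in the first column. It avoids the two subtrees just found, and by (S3) it crosses one of the two tubes. This proves the claim.

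By (A), the family contains trees of every height. Iterating the claim gives arbitrarily long sequences of nested tubes, each with a crossing, and these crossings are pairwise disjoint. Lemma 7 with $k=w$ now gives a tube of flow at least $w$, a contradiction. ∎

## 5 Undecidability for Programs of Unbounded Width

**Theorem 10.** *If a traversal program $P$ has unbounded width, then $\mathrm{Ver}(P)$ is undecidable.*

The program is fixed, so the reductions may use constants that depend on it.

### 5.1 Copies of a Term

Consider a feasible execution. Its *nodes* are the initial values and the applications whose terms are inner. Variables hold nodes in the evident way, with $x:=y$ copying the node. Each node is held during an interval that begins at its *birth*. The *parent* of an application node is the node held by its argument. Inner terms also form a forest, in which $v$ is the parent of $f(v)$. We count a vertex among its own ancestors.

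Fix $d\ge1$. Two nodes with the same term are equivalent if they have a common ancestor at most $d$ steps above them. The classes are the *$d$-copies* of the term. Parents of equivalent nodes are equivalent, so the copies form a forest too. A copy is *alive* from the birth of its first node until the last position at which one of its nodes is held.

**Lemma 11.** *At most $K=|V|(|F|+1)^d$ copies are alive at any position.*

*Proof.* A copy alive at $u$ has a node $\alpha$ born at or before $u$ and a node $\alpha'$ held at or after $u$. Let $\beta$ be the last ancestor of $\alpha'$ born at or before $u$. Then $\beta$ is held at $u$. It is at most $d$ steps above $\alpha'$, since common ancestors of $\alpha$ and $\alpha'$ are born by position $u$. The copy is determined by $\beta$ and the symbols leading from $\beta$ to $\alpha'$. ∎

The proof of Theorem 10 splits according to whether, for some $d$, the number of $d$-copies of a term is bounded.

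### 5.2 Many Copies

Suppose that for all $d$ and $M$, some feasible execution has a term with $M$ distinct $d$-copies. Choose one node from each copy, together with its $d$ nearest proper ancestors. This gives $M$ disjoint chains of nodes over the same inner terms $t_0,\dots,t_d$.

From the first birth in a chain to the last, some node of the chain is held. So at most $|V|$ of these time intervals overlap, and at least $M/|V|$ of them are pairwise disjoint. Thus $P$ walks along arbitrarily long paths arbitrarily many times in succession.

We build a monitor that simulates a given two-counter machine. The label of a term consists of a function symbol and two flags, *start* and *stop*. The monitor chooses a variable $x$. The labels then define a branch $b_0=\hat x,b_1,\dots$, where $b_{j+1}$ is obtained by applying to $b_j$ the symbol in its label. The *zone* runs from the first term of the branch flagged *start* to the first later term flagged *stop*.

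The monitor marks variables known to hold terms of the branch. Initially $x$ is marked, and copy statements copy marks. The result of $y:=f(z)$ is marked if $z$ is marked, its label names $f$, and it is not the last term of the zone. A mark also records whether the term precedes the zone, begins it, lies inside it, or ends it. The flags determine this information in a finite-state way.

A *sweep* starts at an application that produces the first term of the zone. It follows a chain of marked applications, each applied to the result of the previous one, up to the last term of the zone. The monitor does this by remembering which variables hold the latest result. Every completed sweep presents the same terms $z_0,\dots,z_e$ in the same order.

Counter value $j$ is represented by a register holding $z_j$. A first sweep initializes both counters. To execute an instruction on a counter $u$, the monitor makes a sweep and assumes $u\ne z_j$ for all but one $j$ of its choice. Since $u$ holds a term of the zone, the omitted index must be the counter's value. The monitor thereby learns whether the value is zero. It can also save $z_{j-1}$ or $z_{j+1}$ and assign it to $u$ after the sweep, blocking if that term does not exist. It enters an error state when the machine halts.

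By Lemma 1, a feasible error execution yields a halting run. Conversely, given a halting run, choose $d$ above all its counter values and choose an execution with enough disjoint chains. Label the branch to $t_d$ so that the zone is $t_0,\dots,t_d$. The monitor then tests only inner terms, and Lemma 1 gives a feasible error execution. Hence $\mathrm{Ver}(P)$ is undecidable in this case.

### 5.3 Few Copies

Suppose now that there are $d$ and $M$ such that, in every feasible execution, every inner term has at most $M$ $d$-copies. We fix this $d$ and number the copies of each term in order of birth. All bounds below depend only on $P$, $d$ and $M$.

**Lemma 12.** *There is a bound on the length of a sequence of distinct inner terms that have copies born in the order of the sequence and also copies born in the reverse order.*

*Proof.* The forest of terms has bounded branching. So any large set of terms contains a long *comb*: terms $u_1,\dots,u_p$ for which there is a strictly descending chain $z_1,\dots,z_p$ such that $z_j$ is an ancestor of $u_j$ and $z_{j+1}$ is not. To find one, walk down towards the subtree containing most of the set, and record a term whenever some are left behind.

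By the Erdős–Szekeres theorem, a long sequence as in the statement thus gives a long comb with copies $\gamma_j$ of $u_j$ born in the order $\gamma_p,\dots,\gamma_1$. We show that $p$ is bounded.

Put $I_0=\{1,\dots,p\}$. Given $I_k$, let $j_k=\max I_k$, and let $\tau_k$ be the birth of $\gamma_{j_k}$. For every other $j\in I_k$, the last ancestor of $\gamma_j$ born at or before $\tau_k$ is alive at $\tau_k$. Let $I_{k+1}$ be a largest set of such indices for which this ancestor is the same copy $\beta_k$. By Lemma 11, $|I_{k+1}|\ge(|I_k|-1)/K$.

If $p$ is large, then $|I_M|\ge2$. Put $j=\min I_M$ and $z=z_{j+1}$. For each $k\le M$ we have $j_k>j$, so $\gamma_{j_k}$ has an ancestor $\zeta_k$ that is a copy of $z$. It is born at or before $\tau_k$.

For $k\ge1$, the term of $\beta_{k-1}$ is an ancestor of both $u_j$ and $u_{j_k}$, and hence a proper ancestor of $z$. So $\zeta_k$ is born after $\tau_{k-1}$. Thus $\zeta_0,\dots,\zeta_M$ are $M+1$ distinct copies of $z$, a contradiction. ∎

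**Streams.** By Lemma 11, we can assign each copy one of $K$ *slots* so that copies alive together have different slots. Group the non-initial inner terms by their number of copies and the slots of these copies. Within a group, put $v<v'$ if, for every $i$, the $i$-th copy of $v$ is born before the $i$-th copy of $v'$.

Antichains of this order are bounded. Indeed, list an antichain by first copies, and colour each pair by an index at which the order of births is reversed. Ramsey's theorem and Lemma 12 bound its size. By Dilworth's theorem, each group splits into boundedly many chains.

We call these chains *colours*, and take their names from a finite set that does not depend on the execution. A colour $c$ determines a number $\mu(c)$ of copies. For $i\le\mu(c)$, the $i$-th copies of its terms form the *stream* $(c,i)$. All streams of a colour list the same terms in the same order, and at most one copy of a stream is alive at a time. We also reserve a colour with one stream for each constant $\hat x$.

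The *pattern of the execution* has as points the births of non-initial copies, in time order. It has one increasing map for each pair of streams $(c,i)$ and $(c,i+1)$, sending the $k$-th birth in the first to the $k$-th birth in the second.

These patterns have unbounded path-width. To see this, stretch the graph of a pattern so that it contains all positions, and assign connected sets as follows.

- Position $i$ receives $\{i-1,i\}$.
- An inner term $v$ receives the set $X_v$ of positions at which one of its copies is alive.
- Any other term receives the positions at which it is held, together with $X_v$ if it has the form $f(v)$.

Each position lies in boundedly many sets, and adjacent vertices of the trace receive intersecting sets. By Lemma 2, bounded path-width of the patterns would imply bounded width of $P$. By Theorem 5, the patterns therefore contain tableaux of every size.

**Certifying the streams.** A monitor cannot see whether two births have the same term. We make the label of each term dictate the next term of its stream.

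A *rule* is a tuple $e=(c,f,c',\pi)$, where $c$ is an unreserved colour, $f\in F$, $c'$ is a colour, and $\pi$ maps $\{1,\dots,\mu(c)\}$ to $\{1,\dots,\mu(c')\}$. A label has a component $\mathit{next}$, which is a rule or $\mathit{end}$, and a component $\mathit{uses}$, which is a set of rules.

A run of the monitor appends terms to streams. The finite control stores the label of the last term of each stream. It also stores a partial map from variables to streams, meaning that the variable holds the last term of the stream, and equations $s=f(s')$ between last terms.

Initially the monitor may put any $\hat x$ in its reserved stream, read its label, and map $x$ to that stream. For each unreserved colour it guesses a value that serves as $\mathit{next}$ for the streams of that colour while they are empty. Copy statements update the map in the evident way. At $x:=f(y)$ it chooses one of three actions.

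- *Ignore.* The variable $x$ becomes unmapped.
- *Reuse.* If $y$ is mapped to $s'$ and $s=f(s')$ is stored, then $x$ is mapped to $s$.
- *Birth with rule $(c,f,c',\pi)$ and index $i$.* This requires $y$ to be mapped to $s'=(c',\pi(i))$. The result is appended to $s=(c,i)$, and its label is read. Old map entries and equations that mention $s$ are discarded. Then $x$ is mapped to $s$, and $s=f(s')$ is stored if $s\ne s'$.

All stored information remains true. The monitor makes two checks.

- **(C1)** Each birth in a stream uses the rule given by that stream's current $\mathit{next}$. At the end, $\mathit{next}=\mathit{end}$ for every unreserved stream.
- **(C2)** For each rule $e=(c,f,c',\pi)$ and index $i$, an entry of stream $(c',\pi(i))$ is the argument of exactly one birth with rule $e$ and index $i$ if $e$ is in its set $\mathit{uses}$, and of none otherwise.

Only last entries serve as arguments, so both checks are finite-state.

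**Lemma 13.** *If the labels depend only on the terms and the checks succeed, then all streams of one colour receive the same sequence of terms.*

*Proof.* We show that the $k$-th entries of $(c,i)$ and $(c,j)$ agree whenever both exist, by induction on the later of their births. The earlier entries agree, so by (C1) the first $k$ births in the two streams use the same rules. Let $e=(c,f,c',\pi)$ be the $k$-th rule, and suppose it occurs $p$ times among these $k$.

By (C2), the two arguments are the $p$-th entries with $e\in\mathit{uses}$ in the streams $(c',\pi(i))$ and $(c',\pi(j))$. By induction, these streams agree up to the smaller of the two arguments' indices. So the indices coincide, the arguments are equal, and so are the results. Finally, (C1) forces the streams to have equal length. ∎

**Lemma 14.** *On every feasible execution of $P$, for a suitable labelling, the monitor has a run that reads only labels of inner terms, passes the checks, and builds the actual streams of the execution.*

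*Proof.* Give an inner term $v=f(u)$ the rule $(c,f,c',\pi)$, where $c$ and $c'$ are the colours of $v$ and $u$, and the parent of the $i$-th copy of $v$ is the $\pi(i)$-th copy of $u$. Let $\mathit{next}$ be the rule of the next term of the same colour, or $\mathit{end}$ if there is none. Let $\mathit{uses}$ be the set of rules of the term's inner children. The initial guess for a colour is the rule of its first term, or $\mathit{end}$ if it has no terms.

The monitor ignores terms that are not inner, declares a birth at the first node of each non-initial copy, and declares a reuse at its other nodes. A living copy is always the last entry of its stream, so the argument is mapped as required. At a reuse, the copy and its parent have both stayed alive since the copy's birth, so their equation is still stored. Check (C1) holds by construction. Check (C2) holds because a term has at most one child with a given rule. ∎

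**Simulating a Turing machine.** Add to the labels one *message* for each $\sigma\in\Sigma$. A message is either empty or a letter of a configuration, with flags marking the first and last letters. At a birth in the domain of $\sigma$ we say that this message is *sent* on $\sigma$, and at a birth in its range that it is *received*. By Lemma 13, the sequence received on $\sigma$ equals the sequence sent.

Given a deterministic Turing machine, the monitor guesses disjoint intervals of births, as rows, and divides them into cells. Exactly one row is *initial*, and some of the others are *final*. Each non-final row chooses a $\sigma$ and sends one letter per cell on it. Each non-initial row chooses a $\sigma$ and receives one letter per cell on it. The flags must mark the first and last cells, and all other messages must be empty. The monitor checks three conditions.

- The initial row sends the initial configuration, padded with blanks.
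- Each final row receives a halting configuration.
- Every other row sends the successor of the configuration it receives. A halting configuration counts as its own successor.

These checks are finite-state. If they succeed, along with (C1) and (C2), the monitor enters an error state.

In a feasible error execution, the $k$-th row that receives on $\sigma$ receives the word of the $k$-th row that sends on $\sigma$. This defines an injective successor map from non-final rows to non-initial rows. Iterating it from the initial row must lead to a final row, so the machine halts.

Conversely, suppose the machine halts. Choose a feasible execution whose pattern contains a sufficiently large tableau, and use the run of Lemma 14. Write the successive configurations on links witnessing the arrows of the tableau, and leave all other messages empty. Each term has at most one $\sigma$-link, so these choices do not conflict. Lemma 1 gives a feasible error execution. This completes the proof of Theorem 10. ∎

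## 6 $k$-Coherent Traversal Programs

**Theorem 15.** *For a traversal program $P$, the following are equivalent.*

1. *For some $k$, all feasible executions of $P$ are $k$-coherent.*
2. *$P$ has bounded load.*
3. *$\mathrm{Ver}(P\parallel P)$ is decidable.*

*Proof.* (1)⇒(2). An inner term that spans $u$ is held at $u$ by a variable or a ghost, since otherwise its next computation would violate memoizing. Any other term that spans $u$ is either held at $u$, or has the form $f(v)$ for an inner term $v$ that spans $u$. So the load is at most $|V|+(|F|+1)(|V|+k)$.

(2)⇒(1). Keep each term in a ghost variable at all positions that it spans. The load bounds the number of ghosts needed. The result of an application is congruent to an earlier term only if it was itself computed earlier, and then a ghost holds it.

(2)⇒(3). Loads add under interleaving, so $P\parallel P$ has bounded width. Apply Theorem 3.

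(3)⇒(2). Suppose the load is unbounded, and fix $n$. Take a feasible execution and a position $u$ spanned by very many terms that are not held at $u$. For each such term, consider the last position before $u$ and the first position after $u$ at which it is held. A step changes at most one variable, so these positions differ for different terms. By the Erdős–Szekeres theorem, there are terms $v_1,\dots,v_{n^2}$ whose earlier positions $p_j$ increase and whose later positions $q_j$ are monotone.

Interleave this execution with itself, writing positions as pairs. We can do so in a way that passes through every $(p_j,p_j)$, and then through every $(q_j,q_{j+n})$ with $j\le n^2-n$. Let $B_j$ consist of:

- the terms corresponding to $v_j$ in both components;
- the position $(p_j,p_j)$ and, if $j<n^2$, the positions following it that precede $(p_{j+1},p_{j+1})$;
- the position $(q_j,q_{j+n})$, if $j\le n^2-n$.

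These sets are connected and disjoint, and $B_j$ is adjacent to $B_{j+1}$ and to $B_{j+n}$. So the trace has the $n\times n$ grid as a minor. Thus $P\parallel P$ has unbounded width, and Theorem 10 applies. ∎

**Corollary 16.** *Let $\mathcal K$ be the class of traversal programs whose feasible executions are $k$-coherent for some $k$. Then $\mathcal K$ is closed under refinement and interleaving and has decidable verification. It contains every class of traversal programs with these three properties.*

*Proof.* Interleaving adds loads, and refinement raises the load by at most the number of registers. So $\mathcal K$ is closed under both. Its members have bounded width, so Theorem 4 and the procedure of Theorem 3 verify them.

If $P$ belongs to a class with the three properties, then so do all refinements of $P\parallel P$. Hence $\mathrm{Ver}(P\parallel P)$ is decidable, and $P\in\mathcal K$ by Theorem 15. ∎

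For a given $k$, $k$-coherence is decidable, and [15] suggests trying increasing values of $k$. No algorithm can tell whether this search will succeed.

**Theorem 17.** *From a Turing machine one can compute a program with two variables and no guards that has bounded load if the machine halts, and unbounded width otherwise. Hence bounded width, and $k$-coherence for some $k$, are undecidable properties of traversal programs.*

*Proof.* Write the $i$-th configuration as a word $C_i$ of length $i+3$ ending in $\#$. Letters serve as function symbols, so terms are words. The program sets $r:=w$ and appends $C_0$ to $w$. It then repeatedly chooses a letter, appends it to $r$, and feeds it to a finite transducer whose output is appended to $w$. The transducer writes letter $j$ of the next configuration on reading letter $j+1$, and it completes that configuration on reading $\#$. The program stops on reading a letter that contains the halting state.

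As long as the chosen letters spell a prefix of $C_0C_1\cdots$, the variable $w$ holds a prefix that is at least as long. After the first deviation, $r$ and $w$ remain incomparable, and no term is recomputed. So if the machine halts, the number of recomputations is bounded, and so is the load.

Otherwise, consider executions without deviation. Let $B_{i,j}$ consist of the term ending in letter $j$ of $C_i$, together with the positions at which $w$ holds it. These sets are connected and disjoint. The set $B_{i,j}$ is adjacent to $B_{i,j+1}$ and, for $j\ge3$, to $B_{i+1,j-2}$. The traces therefore have arbitrarily large grid minors. ∎

## 7 Related Work

Luckham, Park and Paterson [13] proved undecidability for schemas with unary functions by simulating automata with two heads. Coherence, ghost variables and the link with path-width are due to [15]. The undecidability proofs in both papers construct particular programs, whereas Theorem 10 applies to every traversal program of unbounded width.

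Govind, Shoham and Gurfinkel [8] characterized coherent programs logically and repaired the original argument for non-unary functions. Coherence has been extended to axioms [16], single-pass heap updates [17], synthesis [11] and shared-memory concurrency [12]. These works establish decidability for classes defined by coherence. Corollary 16 shows that, for traversal programs, $k$-coherence is forced by decidability and two closure properties.

Bounding the width of behaviour graphs is an established route to decidability, developed by Madhusudan and Parlato [14] and, through split-width, by Aiswarya, Gastin and Narayan Kumar [1]. Section 3 is an instance of that method. Conrado and Pavlogiannis [6] use it to verify a weak-memory program or report that it is not robust, which is close in spirit to Theorem 4.

The closest converse is Seese's theorem [18]: a class of graphs whose MSO theory with edge-set quantification is decidable has bounded tree-width. Replacing MSO by local constraints is also the issue in the domino conjecture for groups [2].

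Simulating Turing machines with queues is classical [5]. Our passage from bounded order reversal to boundedly many queues follows the idea behind queue layouts [9]. The induction in Lemma 13 is modelled on the determinacy of Kahn networks [10].

## 8 Conclusions

For traversal programs, bounded path-width is exactly the condition under which all refinements can be verified, and the complexity is then always that of coherent programs. If decidability must also survive interleaving, the exact condition is $k$-coherence of the feasible executions for some $k$.

The results do not cover functions of higher arity, equalities between dereferenced terms, recursion or heap updates. Section 5 uses the fact that each dereferenced value has a single chain of ancestors. With recursion a stack can reverse the order of recomputation, so the reduction to queues would no longer apply. Finding the boundary in these settings remains open.
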